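# A short proof of the chi-square limit for empirical likelihood in meta-analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals from $K$ independent studies can be combined by empirical likelihood. Liang, Huang, Dai and Wei state that the log-likelihood ratio based on $r$ estimating functions has a $\chi^2(r)$ limit when $K$ is of smaller order than every sample size. Such limits are usually proved by constructing, bounding and expanding a Lagrange multiplier. We replace these steps by two explicit bounds, both read off from one least-squares fit. The argument needs no multiplier, convex hull condition or analysis of an optimiser. The theorem is false as printed, so we prove it with a variance lower bound and the Lindeberg condition added, and show by example that neither can be deleted. We also give a necessary and sufficient condition for the original normalisation of the ratio to be valid.

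*Keywords:* Empirical likelihood; Least squares; Meta-analysis; Wilks' theorem.

## 1 Introduction

Meta-analysis pools $K$ independent studies to learn about an overall effect $\theta$. Study $i$ has sample size $n_i$ and yields an estimate
$$
Y_i=\theta+\xi_i+\epsilon_i, \tag{1}
$$
where $\xi_i$ is a random study effect and $\epsilon_i$ is the sampling error. The fixed-effect model has $\xi_i=0$. Liang et al. (2024) leave the distributions in (1) unspecified and use only the reported $1-\alpha$ confidence intervals $[L_i,U_i]$. They turn each interval into an $r$-dimensional estimating function and apply empirical likelihood (EL). Their main result, Theorem 5 of the arXiv version, asserts a $\chi^2(r)$ limit for the log-likelihood ratio.

Limits of this kind go back to Owen (1988, 1990). Owen (1991) treated triangular arrays, and Qin and Lawless (1994) treated general estimating equations. Hjort et al. (2009) gave a proof through the dual problem under abstract conditions. One of these conditions concerns the convex hull of the data, and Peng and Schick (2013) showed it to be redundant. Recently, Namkoong (2026) avoided the multiplier by working with the weights, following Duchi et al. (2021). Liang et al. defer their proof to a web appendix that we have not seen, so our comparison is with this literature.

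The aim of this paper is a shorter proof. Regress the constant $1$ on the estimating functions, and let $t_1,\dots,t_K$ be the fitted values. If all $|t_i|<1$, the maximised EL, $\mathcal L$, satisfies
$$
\prod_{i=1}^K e^{t_i}(1-t_i)\;\le\;K^K\mathcal L\;\le\;\prod_{i=1}^K\frac1{1+t_i}. \tag{2}
$$
The left inequality uses the residuals as weights. The right one is the arithmetic–geometric mean inequality. The logarithms of the two sides agree to second order, and the limit follows from the central limit theorem.

The theorem cannot be proved exactly as printed, because its four assumptions do not imply its conclusion. We keep those assumptions, the arbitrary dimension $r$, the non-identical distributions and the growth condition on $K$. We make three corrections, each supported by a counterexample.

Section 2 reviews the existing arguments. Section 3 states the theorem and applies it to the two meta-analysis models, and Section 4 gives the counterexamples. A discussion follows, and the complete proof is in Appendix A.

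## 2 Existing approaches to the chi-square limit

For $x_1,\dots,x_K\in\mathbb R^r$, let
$$
\mathcal L=\sup\Big\{\prod_i p_i:\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_ix_i=0\Big\},\qquad \ell=-2\log(K^K\mathcal L), \tag{3}
$$
with $\mathcal L=0$ if no weights are feasible. Put
$$
s=\sum_i x_i,\qquad V=\sum_i x_ix_i^{\mathrm T},\qquad Q=s^{\mathrm T}V^{-1}s. \tag{4}
$$
The difficulty is to show that $\ell$ is close to $Q$. The classical argument (Owen, 2001, Chapter 11) has four steps.

1. Show that $0$ is interior to the convex hull of the $x_i$, so that the optimal weights are $1/\{K(1+\lambda^{\mathrm T}x_i)\}$ for some $\lambda$.
2. Bound $\lambda$ using the nonlinear equation that defines it.
3. Expand that equation to show that $\lambda$ is close to $V^{-1}s$.
4. Expand $2\sum_i\log(1+\lambda^{\mathrm T}x_i)$.

Peng and Schick (2013, Lemmas 5.1 and 5.2) carry out these steps for deterministic vectors, and Shen and Xu (2026) follow them in growing dimension. Hjort et al. (2009) assume feasibility and approximate the dual objective locally by a quadratic. Namkoong (2026) starts from the minimum-norm reweighting. He proves that the cost of a local shift in the mean is asymptotically quadratic for a general class of divergences.

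The ingredients of (2) come from this literature. The residual weights are those of Euclidean likelihood (Owen, 1991); see also Back and Brown (1993). Their use as a guide to the EL weights is shared with Namkoong (2026). The right inequality is weak duality at the familiar approximate multiplier $V^{-1}s$; for the dual viewpoint, see Mykland (1995). Our contribution is to pair the two bounds at the same $t_i$. This removes steps 1–3 and reduces step 4 to a scalar inequality at known points.

## 3 Large-sample theory based on least squares

Let $W_i(\theta)\in\mathbb R^r$ be the estimating function of study $i$, with $r$ fixed, and let $\theta_0$ be the true parameter. Define $\mathcal L(\theta)$ and $\ell(\theta)$ by (3) with $x_i=W_i(\theta)$. The ratio used by Liang et al. is
$$
\mathcal R(\theta_0)=\frac{\mathcal L(\theta_0)}{\sup_\theta\mathcal L(\theta)},
$$
where $0/0=0$ and the supremum is taken to be measurable. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The first four assumptions are theirs.

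**Assumption 1. Asymptotic unbiasedness.** $|\mathbb E\,W_i(\theta_0)|\le Cn_i^{-1/2}$, with $C$ independent of $i$ and $K$.

**Assumption 2. Independence.** The functions $W_1,\dots,W_K$ are independent.

**Assumption 3. Finite variance.** The matrices $M_i=\operatorname{var}W_i(\theta_0)$ are finite, have full rank, and are bounded above by a fixed matrix $M$.

**Assumption 4. Order condition.** $K/n^{(K)}\to0$, where $n^{(K)}=\min_{i\le K}n_i$.

Assumption 4 forces the sample sizes to change with $K$, so the data form a triangular array. We suppress the row index. To state the two added assumptions, put
$$
B=\sum_i M_i,\qquad y_i=B^{-1/2}\{W_i(\theta_0)-\mathbb E\,W_i(\theta_0)\}.
$$

**Assumption 5. Non-degeneracy.** For some $c>0$ and all large $K$, the smallest eigenvalue of $B$ is at least $cK$.

**Assumption 6. Lindeberg condition.** For every $\varepsilon>0$,
$$
\Lambda_K(\varepsilon)=\sum_i\mathbb E\big[\,|y_i|^2I\{|y_i|>\varepsilon\}\big]\to0 .
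$$

Assumption 5 is an averaged, uniform version of the full-rank requirement in Assumption 3. Given Assumption 5, Assumption 6 holds whenever the variables $Z_i=|W_i(\theta_0)-\mathbb E\,W_i(\theta_0)|^2$ are uniformly integrable over the array, because
$$
\Lambda_K(\varepsilon)\le c^{-1}\max_i\mathbb E\,[Z_iI\{Z_i>cK\varepsilon^2\}].
$$
In particular, both added assumptions follow from Assumption 3 when the $W_i(\theta_0)$ share one fixed distribution.

Assumption 6 also costs no more than the central limit theorem does. Assumptions 3 and 5 give $\max_i\mathbb E|y_i|^2\to0$. Feller's converse (Chung, 2001, Theorem 7.2.1), applied to each coordinate, then shows that Assumption 6 is necessary for $\sum_i y_i\to N(0,I_r)$.

**Theorem 7.** *Under Assumptions 1–6, the following hold as $K\to\infty$.*

*(a) $\ell(\theta_0)\to\chi^2(r)$ in distribution.*

*(b) $-2\log\mathcal R(\theta_0)\to\chi^2(r)$ in distribution if and only if $D_K=\inf_\theta\ell(\theta)\to0$ in probability. This is the case if $\sum_iW_i(\theta)=0$ has a solution with probability tending to one.*

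*Of Assumption 3, only the finiteness of the $M_i$ is needed.*

The proof is in Appendix A. By part (a), the set
$$
\{\theta:\ \ell(\theta)\le\chi^2_{1-\beta}(r)\} \tag{5}
$$
has coverage tending to $1-\beta$. When the estimating equation has a solution, (5) is the confidence set of Liang et al.

### 3.1 Random-effects meta-analysis

For this model Liang et al. take
$$
W_i(\theta)=\frac{U_i+L_i-2\theta}{U_i-L_i}. \tag{6}
$$
The equation $\sum_iW_i(\theta)=0$ is solved by the average of the interval midpoints with weights proportional to $1/(U_i-L_i)$. Hence $D_K=0$, and under the assumptions of Theorem 7 we obtain their conclusion $-2\log\mathcal R(\theta_0)\to\chi^2(1)$.

Dispensing with the bound $M$ matters here. Suppose the intervals are $Y_i\pm h_i$, with non-random $h_i$ of order $n_i^{-1/2}$, and $\xi_i$ has variance $\tau^2>0$ and is independent of $\epsilon_i$. Then $M_i\ge\tau^2/h_i^2\to\infty$, so no such bound exists.

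### 3.2 Fixed-effect meta-analysis

Liang et al. consider three estimating functions.

- **Case I** uses $I\{L_i\le\theta\le U_i\}-(1-\alpha)$, with $0<\alpha<1$. This function is bounded. By Assumptions 1 and 4, its variance at $\theta_0$ tends to $\alpha(1-\alpha)$ uniformly in $i$. Assumptions 5 and 6 are therefore automatic, and $\ell(\theta_0)\to\chi^2(1)$ under the original four assumptions.
- **Case II** uses a constant multiple of (6), and is covered by Section 3.1.
- **Case III** uses both functions. Under the assumptions of Theorem 7, $\ell(\theta_0)\to\chi^2(2)$.

In Cases I and III the estimating equation need not have a solution. The set (5) is valid regardless, whereas the use of $\mathcal R$ requires the condition in part (b).

## 4 Counterexamples to the uncorrected statement

In each example $\theta$ is real, $\theta_0=0$ and $n_i=K^2$. Assumptions 1–4 hold, but $-2\log\mathcal R(0)$ does not converge to $\chi^2(r)$. Exactly one of Assumption 5, Assumption 6 and the condition $D_K\to0$ fails.

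### 4.1 Example 1: Failure of the Lindeberg condition

Let $W_i(\theta)=X_i-\theta$, where the $X_i$ are independent and
$$
\mathbb P(X_i=2^{-i})=\frac1{1+4^{-i}},\qquad \mathbb P(X_i=-2^{i})=\frac{4^{-i}}{1+4^{-i}}.
$$
Each $X_i$ has mean $0$ and variance $1$, so Assumption 5 holds. The sample mean solves the estimating equation, so $D_K=0$. With probability at least $1-\sum_{i\ge1}4^{-i}=2/3$, all the $X_i$ are positive. On that event $\mathcal L(0)=0$, and $-2\log\mathcal R(0)=\infty$.

### 4.2 Example 2: Vanishing variances

Let $W_i(\theta)=X_i-\theta$, with the $X_i$ independent and uniform on $\{1/K,3/K\}$. Then $\mathbb E X_i=2n_i^{-1/2}$ and $M_i=K^{-2}\in(0,1]$. Assumption 6 holds because $|y_i|=K^{-1/2}$, and again $D_K=0$. All the $X_i$ are positive, so $-2\log\mathcal R(0)=\infty$ with probability one.

### 4.3 Example 3: More equations than parameters

Let $W_i(\theta)=(X_i-\theta,X_i')^{\mathrm T}$, where all the $X_i$ and $X_i'$ are independent standard Gaussian variables. Assumptions 1–6 hold with $r=2$. Any weights satisfy the first constraint at $\theta=\sum_ip_iX_i$, so $D_K$ is the statistic (3) for the $X_i'$ alone. Theorem 7(a) gives $D_K\to\chi^2(1)$. By part (b), $-2\log\mathcal R(0)$ does not converge to $\chi^2(2)$. This agrees with Qin and Lawless (1994), where the degrees of freedom of this ratio equal the dimension of $\theta$.

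## 5 Discussion

The comparison of EL with a quadratic form reduces to the deterministic inequality (2). Feasibility comes with it, since the proof exhibits positive weights that satisfy the constraints. The only limit theorem cited in the proof is the Lindeberg–Feller theorem.

The shorter argument also recovers the finite-sample bound (5.8) of Peng and Schick (2013). Let $a$ be the smallest eigenvalue of $V/K$, and put $\bar x=s/K$ and $x_*=\max_i|x_i|$. Their hypothesis $a>5x_*|\bar x|$ implies $\max_i|t_i|<1/5$. Lemma 8 below then gives $|\ell-Q|\le2Kx_*|\bar x|^3/a^2$, which is no larger than their bound.

The condition in Theorem 7(b) is exact. For Assumptions 5 and 6 we claim only that neither can be removed from the statement. They need not hold for every array that has a chi-square limit.

## Appendix A: Proofs

**Lemma 8.** *In the notation of (3) and (4), suppose that $V$ is invertible. Put $t_i=s^{\mathrm T}V^{-1}x_i$ and $\delta=\max_i|t_i|$. If $\delta<1$, then (2) holds. If $\delta\le1/2$, then*
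$$
|\ell-Q|\le2\delta Q .
$$

*Proof.* The definitions give
$$
\sum_i t_ix_i=s,\qquad \sum_i t_i=\sum_i t_i^2=Q. \tag{7}
$$
By (7), the weights $p_i=(1-t_i)/(K-Q)$ are positive, sum to one and satisfy $\sum_ip_ix_i=0$. Hence
$$
K^K\mathcal L\ge(1-Q/K)^{-K}\prod_i(1-t_i)\ge e^{Q}\prod_i(1-t_i).
$$
Conversely, any feasible weights satisfy $\sum_ip_it_i=0$. The arithmetic–geometric mean inequality gives
$$
\prod_iKp_i(1+t_i)\le\Big\{\sum_ip_i(1+t_i)\Big\}^K=1 .
$$
This proves (2).

For $|u|\le\delta\le1/2$, the logarithmic series gives
$$
|2\log(1+u)-2u+u^2|\le\frac{2|u|^3}{3(1-|u|)}\le2\delta u^2.
$$
Take logarithms in (2), apply this with $u=\pm t_i$, and use (7):
$$
Q-2\delta Q\le2\sum_i\log(1+t_i)\le\ell\le-2Q-2\sum_i\log(1-t_i)\le Q+2\delta Q.\qquad\square
$$

We use the Lindeberg–Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). If the vectors $y_i$ in each row are independent and centred, their covariance matrices sum to $I_r$, and $\Lambda_K(\varepsilon)\to0$ for every $\varepsilon>0$, then $\sum_iy_i\to N(0,I_r)$ in distribution.

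*Proof of Theorem 7(a).* Take $x_i=B^{-1/2}W_i(\theta_0)$. This leaves the feasible weights unchanged, so $\ell=\ell(\theta_0)$. We claim that
$$
s\to N(0,I_r)\ \text{in distribution},\qquad \max_i|x_i|\to0\ \text{ and }\ V\to I_r\ \text{in probability}. \tag{8}
$$
By Assumptions 1, 4 and 5,
$$
b:=\sum_i|x_i-y_i|=\sum_i|\mathbb E\,x_i|\le C\Big(\frac{K}{c\,n^{(K)}}\Big)^{1/2}\to0 .
$$
Replacing $x_i$ by $y_i$ changes $s$ and $\max_i|x_i|$ by at most $b$, and changes $V$ by at most $b(2\max_i|y_i|+b)$. It therefore suffices to check (8) for the $y_i$.

The first limit is the Lindeberg–Feller theorem. The second follows from $\mathbb P(\max_i|y_i|>\varepsilon)\le\Lambda_K(\varepsilon)/\varepsilon^2$. For the third, split each $y_iy_i^{\mathrm T}$ according to whether $|y_i|\le\varepsilon$. By independence, the centred sum of the small parts has mean square norm at most $\varepsilon^2\sum_i\mathbb E|y_i|^2=r\varepsilon^2$. The centred sum of the large parts has mean norm at most $2\Lambda_K(\varepsilon)$. Thus
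$$
\mathbb E\Big|\sum_iy_iy_i^{\mathrm T}-I_r\Big|\le\varepsilon\sqrt r+2\Lambda_K(\varepsilon).
$$
Letting $K\to\infty$ and then $\varepsilon\to0$ proves (8).

By (8), $V$ is invertible with probability tending to one, $Q\to\chi^2(r)$ in distribution, and $\delta\le|V^{-1}s|\max_i|x_i|\to0$ in probability. Lemma 8 gives $\ell(\theta_0)-Q\to0$ in probability, which proves (a). $\square$

*Proof of Theorem 7(b).* We always have $\mathcal L(\theta)\le K^{-K}$, with equality when uniform weights are feasible. So $D_K\ge0$, and $D_K=0$ whenever $\sum_iW_i(\theta)=0$ has a solution.

Put $\rho=e^{-\ell(\theta_0)/2}$, so that $0\le\rho\le\mathcal R(\theta_0)\le1$. By (a), $\rho>0$ with probability tending to one, and on that event
$$
\mathcal R(\theta_0)=\rho\,e^{D_K/2}.
$$
If $D_K\to0$ in probability, the $\chi^2(r)$ limit follows from (a). Conversely, suppose that $-2\log\mathcal R(\theta_0)\to\chi^2(r)$. Then the bounded variables $\mathcal R(\theta_0)$ and $\rho$ have the same limit law, so their non-negative difference has mean tending to zero. Hence $\rho(e^{D_K/2}-1)\to0$ in probability. Since $1/\rho$ is bounded in probability by (a), we conclude that $D_K\to0$ in probability. $\square$
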